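# A Stochastic Eigensolver with Linear Dependence on the Inverse Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a stochastic eigensolver that is polynomially faster than accelerated variance reduction. For a symmetric $n\times n$ matrix with $Z$ nonzero entries, stable rank $r$ and relative eigengap $g$, variance reduction finds the dominant eigenvector in time $\tilde O(Z+nr/g^2)$, or $\tilde O(Z+Z^{3/4}(nr)^{1/4}/\sqrt g)$ with acceleration. Our solver takes time $\tilde O(Z+\sqrt{Znr/g})\le\tilde O(Z+nr/g)$. It exploits the fact that a sampled column of a symmetric matrix is also a row. A second sample can therefore measure the error of a first one and cancel it, to first order, in the top eigenspace. We obtain a further speedup for positive semidefinite matrices. For principal component analysis of a dense $n\times m$ data matrix with $m\ge n$, we lower the gap-dependent cost from $m^{3/4}nr^{1/4}/\sqrt g$ to $(mn)^{3/4}\sqrt{r/g}$. The results cover any number of top eigenvectors, hold from a random start, have gap-free forms, and involve no learning rate.

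## 1 INTRODUCTION

Spectral clustering, kernel methods and principal component analysis (PCA) all require the top $k$ eigenvectors of a symmetric matrix $A\in\mathbb R^{n\times n}$, that is, a solution of

$$\max_{X\in\mathbb R^{n\times k},\ X^\top X=I}\ \tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Stochastic solvers try to save passes over $A$ by working mostly with small samples. The SVRRG-EIGS algorithm of Xu, Ke and Gao (2017) samples columns of $A$ itself, so it needs no factorization $A=BB^\top$. Its guarantee is local, its learning rate is tuned by hand, and its iteration count is quadratic in the inverse eigengap. The same square appears for VR-PCA, where Shamir (2015) asked whether it is necessary, and for shift-and-invert methods (Garber et al., 2016). Acceleration does not enlarge the range of gaps for which these bounds give nearly linear time.

The square arises because an average of $b$ samples has error of order $b^{-1/2}$, which must be smaller than the gap. Column sampling, however, offers more than an average. Let $D_1,D_2$ be independent diagonal sampling matrices, let $\lambda$ be close to the top eigenvalue, and set

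$$y=AD_1x,\qquad \hat y=y-\lambda^{-1}AD_2(y-Ax).\tag{2}$$

Only the sampled coordinates of $Ax$ are needed, and by symmetry each costs one column. With $e=y-Ax$,

$$\hat y-Ax=(I-A/\lambda)\,e-\lambda^{-1}A(D_2-I)\,e.$$

The first term nearly vanishes on the eigenvectors that are hard to separate. The second is a product of two sampling errors, so it has order $1/b$. We call (2) a *cross-checked product*.

The table gives the resulting running times, up to logarithms, for $k=1$ and $\lambda_1=\|A\|$. Here $Z$ is the cost of one exact matrix–vector product, $g=(\lambda_1-\lambda_2)/\lambda_1$, $r_2=\|A\|_F^2/\lambda_1^2$ and $r_1=\operatorname{tr}A/\lambda_1$.

| Input | Accelerated variance reduction | This paper |
|---|---|---|
| Symmetric $A$ | $Z+Z^{3/4}(nr_2)^{1/4}/\sqrt g$ | $Z+Z^{1/2}(nr_2)^{1/2}/\sqrt g$ |
| $A\succeq0$ | as above | also $Z+Z^{1/4}(nr_1)^{3/4}/\sqrt g$ |
| $B\in\mathbb R^{n\times m}$ with $A=BB^\top$, $m\ge n$ | $Z+Z^{3/4}(nr_1)^{1/4}/\sqrt g$ | $Z+Z^{1/2}(\sqrt{mn}\,r_1)^{1/2}/\sqrt g$ |

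Our contributions are the following.

- We construct cross-checked products for these three kinds of input.
- We give a multilevel cross-checked method (MCC) that turns any such product into a fast solver for shifted linear systems.
- We prove that the resulting algorithm, MCC-EIGS, solves Problem (1) for $k\ge1$ from a random start, with or without an eigengap (Theorem 5.6).

## 2 RELATED WORK

The Lanczos method takes time $\tilde O(Z/\sqrt g)$ (Kuczyński and Woźniakowski, 1992). Shamir (2015, 2016) introduced variance reduction for PCA, and Xu, Ke and Gao (2017) developed a Riemannian version. The closest work to ours is that of Garber and Hazan (2015) and Garber et al. (2016), who combined variance reduction with shift-and-invert. The middle column of the table is the bound of the latter paper, taken with $B=A$ in the first two rows. Allen-Zhu and Li (2016) extended this approach to $k>1$ by deflation. Gupta and Sidford (2018) improved it for numerically sparse data, with the same dependence on $g$. The coordinate methods of Wang et al. (2018) gain over Lanczos when the mean eigenvalue is close to $\lambda_1$, which is a different regime from small stable rank.

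There are lower bounds for exact matrix–vector queries (Simchowitz et al., 2018). For sums of nonconvex functions, Zhou and Gu (2019) showed that the exponent $3/4$ is optimal among methods that stay in the span of component gradients. Our algorithm uses both the rows and the columns of a stored matrix, and lies outside these models. Carmon et al. (2019) also sample rows and columns, to estimate the two gradient blocks of a matrix game.

Sketching gives low-rank approximations at a cost polynomial in the inverse accuracy (Clarkson and Woodruff, 2013), even in sublinear time for semidefinite inputs (Musco and Woodruff, 2017; Bakshi et al., 2020). Swartworth and Woodruff (2025), Bhattacharjee et al. (2026) and Menand and Waingarten (2026) approximate eigenvectors of bounded-entry matrices to additive error from few samples. We study total arithmetic at high accuracy.

Several of our tools are known:

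- Errors of product form underlie doubly robust estimation (Robins et al., 1994) and superconvergent projection methods (Kulkarni, 2003).
- Recursive preconditioning goes back to Axelsson and Vassilevski (1989). Dereziński et al. (2025) and Dereziński and Sidford (2025) use it for systems with a few *large* outlying eigenvalues. The outliers of $\lambda I-A$ that concern us are *small*.
- Lemma 4.3 is an inexact second-order Richardson iteration (Golub and Overton, 1988), used as in accelerated proximal point methods (Frostig et al., 2015; Lin et al., 2015).
- The shift search and the deflation argument follow Garber and Hazan (2015) and Allen-Zhu and Li (2016).

We prove the versions we need. To our knowledge, the cross-checked products and the resulting running times are new.

## 3 PRELIMINARIES

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $U$ hold $k$ orthonormal top eigenvectors. We assume $\lambda_k>0$. The algorithm receives a resolution $\tau\in(0,\lambda_k]$, which need not be an eigengap. Put

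$$g=\frac{\tau}{\lambda_k},\qquad r_2=\frac{\|A\|_F^2}{\lambda_k^2},\qquad r_1=\frac{\operatorname{tr}A}{\lambda_k},\qquad \nu=\max\Big\{1,\frac{-\lambda_n}{\lambda_k}\Big\}.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a random vector $z$ and $N\succeq0$, let $|z|_N=(\mathbb E\,z^\top Nz)^{1/2}$ and $|z|=|z|_I$. Every subroutine call uses fresh randomness. By conditioning, mean-square bounds for fixed inputs then hold for random inputs too.

### 3.1 INPUT MODELS

We count real arithmetic operations and consider three inputs.

- **(I)** A symmetric matrix $A$, stored by columns.
- **(II)** The same, with $A\succeq0$.
- **(III)** A matrix $B\in\mathbb R^{n\times m}$ with $m\ge n$, accessible by rows and by columns, where $A=BB^\top$.

Let $Z$ be any number with $Z\ge\operatorname{nnz}(A)+nk$ in (I) and (II), and $Z\ge\operatorname{nnz}(B)+mk$ in (III). Let $\Phi=\|A\|_F$ in (I) and $\Phi=\operatorname{tr}A$ otherwise, so that $\Phi\ge\|A\|$. The notation $\tilde O$ hides factors polylogarithmic in $Z$, $\Phi/\tau$, the inverse accuracy $1/\epsilon$ and the inverse failure probability $1/\iota$.

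### 3.2 COLUMN SAMPLING

We use length-squared sampling (Drineas et al., 2006). For a matrix $F\ne0$, draw $i_1,\dots,i_b$ independently with probabilities $\pi_i=\|Fe_i\|^2/\|F\|_F^2$. We call $D=\frac1b\sum_t e_{i_t}e_{i_t}^\top/\pi_{i_t}$ a *$b$-sample for $F$*. After linear-time preprocessing of the probabilities, each draw takes constant time.

**Lemma 3.1.** *For every fixed $x$,*

$$|F(D-I)x|^2\le\frac{\|F\|_F^2}{b}\|x\|^2,\qquad |FDx|^2\le\Big(\|F\|^2+\frac{\|F\|_F^2}{b}\Big)\|x\|^2.$$

*Proof.* The vector $FDx$ is an average of $b$ independent vectors. Each has mean $Fx$ and second moment $\sum_{\pi_i>0}\|Fe_i\|^2x_i^2/\pi_i\le\|F\|_F^2\|x\|^2$. ∎

## 4 MCC

In this section $C$ is symmetric, $\lambda>0$, $M=\lambda I-C\succeq0$, and $\Lambda\ge\max\{\lambda,\|M\|\}$.

For $\gamma\in(0,1]$, a **$\gamma$-product** is a randomized map $x\mapsto\hat y$ whose error can be written as

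$$\hat y-Cx=Mu+\lambda w,\qquad |u|\le\sqrt\gamma\,\|x\|,\qquad |w|\le\gamma\|x\|.\tag{3}$$

For $N\succ0$, an **$\eta$-solver for $N$** is a randomized map $f\mapsto z$ with $|z-N^{-1}f|_N\le\eta|N^{-1}f|_N$.

The first lemma shows that the larger error $u$ in (3) does no harm when solving shifted systems.

**Lemma 4.1.** *Let $\theta\in(0,1]$, $\delta\in(0,4\Lambda]$, $N=M+\delta I$ and $\gamma=\theta^2\delta/(4\Lambda)$. If $\hat y$ is a $\gamma$-product, then $(\lambda+\delta)x-\hat y=Nx+\zeta$, where*

$$|\zeta|_{N^{-1}}\le\theta|x|_N.\tag{4}$$

*Proof.* We have $MN^{-1}M\preceq\Lambda I$ and $N^{-1}\preceq I/\delta$. Hence

$$|\zeta|_{N^{-1}}\le\Big(\sqrt{\Lambda\gamma}+\frac{\Lambda\gamma}{\sqrt\delta}\Big)\|x\|=\Big(\frac\theta2+\frac{\theta^2}4\Big)\sqrt\delta\,\|x\|\le\theta|x|_N.\qquad∎$$

Such products are accurate enough to improve a rough solver.

**Lemma 4.2 (refinement).** *Let $\eta\in(0,1]$. Suppose we have a $\frac14$-solver for $N$ and products satisfying (4) with $\theta\le\eta/5$. Then $t_{\rm ref}(\eta)=\lceil\log_2(2/\eta)\rceil$ calls to each give an $\eta$-solver for $N$.*

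*Proof.* Start from $z_0=0$. Obtain $z_{t+1}$ by adding to $z_t$ the output of the solver on $f-(Nz_t+\zeta_t)$. With $z^*=N^{-1}f$ and $d_t=z_t-z^*$,

$$|d_{t+1}|_N\le|\zeta_t|_{N^{-1}}+\tfrac14\big(|d_t|_N+|\zeta_t|_{N^{-1}}\big)\le\tfrac12|d_t|_N+\tfrac54\theta|z^*|_N.$$

The last step uses $|z_t|_N\le|d_t|_N+|z^*|_N$ and $\theta\le1/5$. Thus $|d_t|_N\le(2^{-t}+5\theta/2)|z^*|_N$. ∎

An accurate solver in turn gives a rough solver for a smaller shift.

**Lemma 4.3 (extrapolation).** *Let $N\succeq\delta I\succ0$, $q>1$ and $K=N+(q-1)\delta I$. Put*

$$\eta(q)=\frac1{100q^2},\qquad t_{\rm ext}(q)=\lceil2\sqrt q\ln(24q)\rceil.$$

*Then $t_{\rm ext}(q)$ calls to an $\eta(q)$-solver for $K$ give a $\frac14$-solver for $N$.*

*Proof.* Define $\sigma\in(0,1)$ by $(1-\sigma)^2=(1+\sigma^2)/q$, so that $1-\sigma\ge q^{-1/2}$. Starting from $z_{-1}=z_0=0$, iterate

$$z_{t+1}=(1+\sigma^2)\,\mathrm{Solve}_K\big(f+(q-1)\delta z_t\big)-\sigma^2z_{t-1}.$$

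Let $z^*=N^{-1}f$ and $d_t=z_t-z^*$, and normalize so that $|z^*|_K=1$. The matrix $Y=q\delta K^{-1}$ is self-adjoint in the $K$-inner product and has spectrum in $(0,1]$.

The exact answer to the $t$-th call is $z^*+(1-1/q)Yd_t$. Its error $\chi_t$ therefore satisfies $|\chi_t|_K\le\eta(q)(1+|d_t|_K)$. Since $(1+\sigma^2)(1-1/q)=2\sigma$,

$$d_{t+1}=2\sigma Yd_t-\sigma^2d_{t-1}+(1+\sigma^2)\chi_t.$$

In terms of the Chebyshev polynomials $\mathcal U_t$ of the second kind,

$$d_t=\sigma^t\mathcal U_t(Y)d_0-\sigma^{t+1}\mathcal U_{t-1}(Y)d_{-1}+(1+\sigma^2)\sum_{s<t}\sigma^{s}\mathcal U_{s}(Y)\chi_{t-1-s}.$$

The polynomial $\mathcal U_s$ is bounded by $s+1$ on $[-1,1]$. Moreover, $\sum_s(s+1)\sigma^s\le q$ and $(2t+1)\sigma^t\le3\sqrt q\,e^{-t/(2\sqrt q)}$. Therefore

$$|d_t|_K\le3\sqrt q\,e^{-t/(2\sqrt q)}+\frac{1+\max_{s<t}|d_s|_K}{50q}.$$

By induction, $|d_t|_K\le4\sqrt q$ for all $t$. At $t=t_{\rm ext}(q)$ this gives $|d_t|_K\le(\frac18+\frac1{10})/\sqrt q$. Finally, $N\preceq K\preceq qN$ yields $|d_t|_N\le\frac14|z^*|_N$. ∎

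MCC alternates these two operations. Since $t_{\rm ext}(q)\,t_{\rm ref}(\eta(q))=O(\sqrt q\log^2q)$ as $q\to\infty$, we can fix an absolute constant $q$ such that

$$t_{\rm ext}(q)\,t_{\rm ref}(\eta(q))\le q^{2/3}/2.\tag{5}$$

Set $\theta=\eta(q)/5$ and $\delta_j=4\Lambda q^{-j}$.

---

**Algorithm 1: MCC**

**Require:** $\delta>0$ with $M\succeq\delta I$; a target accuracy $\eta_{\rm out}\in(0,1]$; $\gamma$-products of cost $O(W\gamma^{-a})$; exact products of cost $O(Z)$.

1. Let $J$ be the largest $j\ge0$ with $Wq^{aj}\le Z$, or $0$ if there is none.
2. Define $\mathcal S_0(f)=f/\delta_0$.
3. For $j=0,\dots,J-1$, define $\mathcal S_{j+1}$ in two steps:
   - Refine $\mathcal S_j$ to an $\eta(q)$-solver for $M+\delta_jI$, using $\theta^2q^{-j}$-products.
   - Extrapolate it to $M+\delta_{j+1}I$.
4. Put $Q=1+\delta_J/\delta$. Refine $\mathcal S_J$ to accuracy $\eta(Q)$ using exact products, and extrapolate it to $M$.
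5. Refine the result to accuracy $\eta_{\rm out}$ using exact products.

---

**Proposition 4.4.** *Let $a\in[2/3,1]$ and $W,Z\ge n$. Then MCC is an $\eta_{\rm out}$-solver for $M$, and one call costs*

$$O\Big(Z\sqrt Q\,\log^2(2Q)\log\frac2{\eta_{\rm out}}\Big),\qquad\text{where}\quad Q\le1+\frac{4q\Lambda}{\delta}\Big(\frac WZ\Big)^{1/a}.$$

*Proof.* If $z^*=(M+\delta_0I)^{-1}f$, then $\mathcal S_0(f)-z^*=Mz^*/\delta_0$. So $\mathcal S_0$ is a $\frac14$-solver for $M+\delta_0I$. By Lemmas 4.1–4.3 and induction, $\mathcal S_j$ is a $\frac14$-solver for $M+\delta_jI$. Lemma 4.2 and Lemma 4.3, the latter with ratio $Q$, justify steps 4 and 5.

Let $c_j$ be the cost of one call to $\mathcal S_j$. Then $c_0=O(n)$, and (5) gives

$$c_{j+1}\le\tfrac12q^ac_j+O(Wq^{aj}).$$

Hence $c_j=O(Wq^{aj})$ and $c_J=O(Z)$. Steps 4 and 5 make $O(\sqrt Q\log^2(2Q)\log(2/\eta_{\rm out}))$ calls to $\mathcal S_J$ and exact products. The bound on $Q$ follows from $Wq^{a(J+1)}>Z$. ∎

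## 5 MCC-EIGS

We now construct the products for the three inputs. The first is the estimator (2).

**Lemma 5.1.** *Let $C$ be symmetric and $r=\|C\|_F^2/\lambda^2$. A $\gamma$-product can be computed from $2\lceil r/\gamma\rceil$ columns of $C$, with $O(n)$ operations per column.*

*Proof.* Let $D_1,D_2$ be independent $b$-samples for $C$, with $b=\lceil r/\gamma\rceil$. Put $y=CD_1x$ and

$$u=(y-Cx)/\lambda,\qquad \hat y=y-CD_2u.\tag{6}$$

Only the coordinates $u_i=(y_i-(Ce_i)^\top x)/\lambda$ selected by $D_2$ are computed. The decomposition in (3) holds with $w=-C(D_2-I)u/\lambda$. Lemma 3.1 gives $|u|^2\le(r/b)\|x\|^2$ and $|w|^2\le(r/b)|u|^2$. ∎

For a semidefinite matrix, we improve $y$ before cross-checking it. We do so by randomized coordinate descent (Leventhal and Lewis, 2010), started at a sampled copy of $x$.

**Lemma 5.2.** *Let $0\preceq C\preceq\lambda I$ and $r=\operatorname{tr}C/\lambda$. A $\gamma$-product can be computed from $O(\lceil r\gamma^{-2/3}\rceil)$ columns of $C$, with $O(n)$ operations per column.*

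*Proof.* Put $T=\operatorname{tr}C$ and $b=\lceil r\gamma^{-2/3}\rceil$. Let $D_1$ be a $b$-sample for $C^{1/2}$. Its probabilities are $C_{ii}/T$, so no square root is computed. By Lemma 3.1, $z_0=D_1x$ satisfies $|z_0-x|_C^2\le T\|x\|^2/b$.

At each step, draw $i$ with probability $C_{ii}/T$ and set

$$z_{t+1}=z_t-\frac{(Ce_i)^\top(z_t-x)}{C_{ii}}\,e_i.$$

This lowers $(z_t-x)^\top C(z_t-x)$ by $(C(z_t-x))_i^2/C_{ii}$. Taking expectations,

$$|z_{t+1}-x|_C^2=|z_t-x|_C^2-|C(z_t-x)|^2/T.$$

Choose $t$ uniformly from $\{0,\dots,b-1\}$ and put $y=Cz_t$, a combination of at most $2b$ columns. Summing the last identity gives $|y-Cx|^2\le T^2\|x\|^2/b^2$.

Now apply (6) to this $y$, with a fresh $b$-sample $D_2$ for $C$. Since $\|C\|_F^2\le\lambda T$,

$$|u|^2\le(r/b)^2\|x\|^2\le\gamma\|x\|^2,\qquad |w|^2\le(r/b)^3\|x\|^2\le\gamma^2\|x\|^2.\qquad∎$$

For a data matrix, a coordinate of $BB^\top x$ is expensive, so we cross-check an approximation of the error. Rows and columns have different lengths, so we also use different sample sizes for them.

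**Lemma 5.3.** *Let $C=BB^\top\preceq\lambda I$ with $B\in\mathbb R^{n\times m}$ and $m\ge n$, and let $r=\operatorname{tr}C/\lambda$. A $\gamma$-product can be computed in $O(\sqrt{mn}\,(r+1)/\gamma)$ operations.*

*Proof.* Scale so that $\lambda=1$ and $\|x\|=1$. Then $\|B\|\le1$ and $\|B\|_F^2=r$. Put $\rho=\sqrt{m/n}$. Let $S_1,S_2$ be $s$-samples for $B$, and let $D_1,D_2$ be $b$-samples for $B^\top$, all independent.

If $\gamma\rho>1$, take $s=\lceil r/\gamma^2\rceil\le\lceil r\rho/\gamma\rceil$ and $\hat y=BS_1B^\top x$. Lemma 3.1 gives (3) with $u=0$, and the cost is $O(sn)$.

If $\gamma\rho\le1$, take $s=\lceil5r\rho/\gamma\rceil$ and $b=\lceil5r/(\rho\gamma)\rceil$, so that $s\ge b\ge r$. Set

$$z=B^\top D_1x,\qquad u=B(S_1-I)z,\qquad v=B^\top D_2u,\qquad \hat y=BS_1B^\top x-BS_2v.$$

Only the coordinates of $u$ selected by $D_2$ are needed. Once $BS_1z$ is formed, each costs one row of $B$. The total cost is $O(sn+bm)$, which is within the claimed bound because $m\le\sqrt{mn}/\gamma$.

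Expanding gives $\hat y-Cx=(I-C)u+w$, where

$$w=B(S_1-I)(B^\top x-z)-BB^\top(D_2-I)u-B(S_2-I)v.$$

Lemma 3.1 gives, in turn,

$$|B^\top x-z|^2\le r/b,\qquad |z|^2\le2,\qquad |u|^2\le2r/s\le\gamma,\qquad |v|^2\le4r/s.$$

Applying it to each of the three terms of $w$,

$$|w|\le\frac r{\sqrt{sb}}+\frac{\sqrt2\,r}{\sqrt{sb}}+\frac{2r}s\le\frac{5r}{\sqrt{sb}}\le\gamma.\qquad∎$$

MCC-EIGS applies these products to deflated copies of $A$. Its parameters are

$$\xi=\frac{\tau\sqrt\epsilon}{6k^{5/2}\Phi},\qquad L=\Big\lceil3\ln\frac{2\Phi}\tau\Big\rceil+1,\qquad \Gamma=\frac{4kL\sqrt n}{\iota},\qquad p=\Big\lceil5\ln\frac{4\Gamma}\xi\Big\rceil,$$

$$\xi'=\frac{\xi}{8p\Gamma},\qquad \iota'=\frac\iota{2kLp},\qquad \eta_{\rm out}=\xi'\sqrt{\frac{\iota'\tau}{9\Phi}}.$$

---

**Algorithm 2: MCC-EIGS**

**Require:** the input matrix, $k$, $\tau$, and $\epsilon,\iota\in(0,1)$.

For each stage $j=1,\dots,k$:

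1. Set $P_j=I-\sum_{i<j}x_ix_i^\top$, $C_j=P_jAP_j$, $\lambda=2\Phi$ and $\delta=\Phi$.
2. Put $M=\lambda I-C_j$. Draw a uniformly random unit vector $y$, and compute $\Lambda=\max\{\lambda,\,2\|M^py\|^{1/p}\}$ with exact products.
3. Apply MCC for $M$ to $y$, $p$ times in succession, and normalize the result to get $x$.
4. If $\delta>\tau$, compute $h=x^\top Mx$, set $\lambda\leftarrow\lambda-h/3$ and $\delta\leftarrow h/3$, and return to step 2.
5. Set $x_j=P_jx/\|P_jx\|$.

Return $X=[x_1,\dots,x_k]$.

---

The matrices $C_j$ are never formed. Each is $A$ plus a factored matrix of rank at most $2k$. In (III), its factor $P_jB$ is $B$ plus a factored matrix of rank at most $k$. The sampling probabilities are updated with $O(1)$ exact products per stage.

The low-rank corrections add $O(nk)$ operations to a $\gamma$-product and $O(k)$ to each sampled column or coordinate step. In the second case of Lemma 5.3 they add $O(mk)\le O(k\sqrt{mn}/\gamma)$. A $\gamma$-product for $C_j$ therefore costs $O(W\gamma^{-a})$ with $W=\ell(r+k)$, where the parameters are as follows.

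| Input | $\ell$ | $r$ | $a$ | $r_*$ (used below) |
|---|---|---|---|---|
| (I) | $n$ | $\lVert C_j\rVert_F^2/\lambda^2$ | $1$ | $r_2$ |
| (II) | $n$ | $\operatorname{tr}C_j/\lambda$ | $2/3$ | $r_1$ |
| (III) | $\sqrt{mn}$ | $\operatorname{tr}C_j/\lambda$ | $1$ | $r_1$ |

### 5.1 THEORETICAL ANALYSIS

Let $\mu_j$ be the largest eigenvalue of $C_j$. The Courant–Fischer theorem gives $\lambda_k\le\lambda_j\le\mu_j\le\Phi$. Define

$$\vartheta_j=\lambda_k-\tau+\frac{(j-1)\tau}{2k}\in[0,\ \lambda_k-\tau/2],$$

and let $\Pi_j$ be the spectral projector of $C_j$ for eigenvalues at most $\vartheta_j$. We call one execution of steps 2–4 a *phase*.

**Lemma 5.4.** *With probability at least $1-\iota$, the following hold in every stage $j$.*

1. *There are at most $L$ phases.*
2. *In each phase, $\tau/3\le\delta\le\lambda-\mu_j\le2\delta$ and $\max\{\lambda,\|M\|\}\le\Lambda\le2(\lambda+\nu\lambda_k)$.*
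3. *The output satisfies $\|\Pi_jx_j\|\le\xi$ and $x_j^\top Ax_j\ge\mu_j-\tau$.*

*Proof.* Write $\Delta=\lambda-\mu_j$. The invariant $\tau/3\le\delta\le\Delta\le2\delta$ holds in the first phase. Consider any phase in which it holds. Then $\Delta I\preceq M\preceq3\Phi I$.

A uniformly random unit vector has a component of magnitude below $1/\Gamma$ along a fixed direction with probability at most $\sqrt n/\Gamma$. We exclude this event for one top and one bottom eigenvector of $M$. The bounds on $\Lambda$ then follow from $\Gamma^{1/p}\le2$ and $\|M\|\le\lambda+\nu\lambda_k$.

The condition number of $M$ is at most $9\Phi/\tau$. By Proposition 4.4 and Markov's inequality, each solve has relative Euclidean error at most $\xi'$, except with probability $\iota'$. We exclude these events as well.

Since $\|\Delta M^{-1}\|=1$, the unnormalized result of step 3, multiplied by $\Delta^p$, differs from $(\Delta M^{-1})^py$ by at most

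$$(1+\xi')^p-1\le\xi/(4\Gamma).$$

Its norm is thus at least $1/(2\Gamma)$. Its component on the eigenvalues of $M$ that are at least $5\Delta/4$ has norm at most $(4/5)^p+\xi/(4\Gamma)\le\xi/(2\Gamma)$. So that component of $x$ has norm at most $\xi$, and

$$\Delta\le h=x^\top Mx\le\tfrac54\Delta+3\Phi\xi^2\le\tfrac32\Delta.$$

Suppose the stage continues. The new value $\Delta-h/3$ lies in $[h/3,2h/3]$ and is at most $2\Delta/3$. Also $h/3\ge\delta/3>\tau/3$. This preserves the invariant and bounds the number of phases by $L$.

Suppose the stage stops. Then $\Delta\le2\tau$, so every eigenvalue of $C_j$ at most $\vartheta_j$ corresponds to an eigenvalue of $M$ at least $\Delta+\tau/2\ge5\Delta/4$. Hence $\|\Pi_jx\|\le\xi$. Also $x^\top C_jx=\lambda-h\ge\mu_j-\tau\ge0$. Step 5 removes a component in $\ker C_j\subseteq\operatorname{range}\Pi_j$ and renormalizes, which preserves both inequalities.

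The excluded events have total probability at most $kL(2\sqrt n/\Gamma+p\iota')=\iota$. ∎

Next we bound the accumulation of errors under deflation. No gaps among the top $k$ eigenvalues are needed.

**Lemma 5.5.** *On the event of Lemma 5.4, $\|\Pi_1X\|_F^2\le\epsilon$.*

*Proof.* Fix $j<k$ and put $H=I-\Pi_{j+1}$. We have

$$C_{j+1}=(I-x_jx_j^\top)C_j(I-x_jx_j^\top),\qquad Hx_j=0.$$

If $C_jv=\omega v$ with $\omega\le\vartheta_j$, then

$$(C_{j+1}-\omega I)Hv=-(x_j^\top v)\,HC_jx_j.$$

On the range of $H$, the eigenvalues of $C_{j+1}-\omega I$ are at least $\tau/(2k)$. So $\|Hv\|^2\le(2k\Phi/\tau)^2(x_j^\top v)^2$. Summing over an orthonormal eigenbasis of the range of $\Pi_j$ gives

$$\|(I-\Pi_{j+1})\Pi_j\|\le2k\Phi\xi/\tau.$$

Since $\|(I-\Pi_{j+1})\Pi_1\|\le\|(I-\Pi_{j+1})\Pi_j\|+\|(I-\Pi_j)\Pi_1\|$, these errors add. For every $j\le k$,

$$\|\Pi_1x_j\|\le\|\Pi_jx_j\|+\|\Pi_1(I-\Pi_j)\|\le3k^2\Phi\xi/\tau.$$

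Therefore $\|\Pi_1X\|_F^2\le9k^5\Phi^2\xi^2/\tau^2\le\epsilon$. ∎

It remains to count operations on the same event. Let $\kappa_j$ be the largest value of $\Lambda(r+k)^{1/a}/\delta$ during stage $j$. By Proposition 4.4, that stage costs

$$\tilde O\big(Z+Z(\ell/Z)^{1/(2a)}\sqrt{\kappa_j}\big).\tag{7}$$

Deflation increases neither the Frobenius norm nor, for $A\succeq0$, the trace. Together with $\lambda\ge\lambda_k$, this gives, for all three inputs,

$$\lambda r^{1/a}\le\lambda_kr_*^{1/a},\qquad k\lambda_k\le\sum_{j\le k}\lambda_j\le r_*\lambda_k.$$

Lemma 5.4 gives $\Lambda\le4\nu\lambda$, $\delta\ge\tau/3$ and $\Lambda/\delta=O((\mu_j+\nu\lambda_k)/\tau)$. Hence

$$\kappa_j=O\Big(\frac{\nu r_*^{1/a}}g+\frac{k^{1/a}\mu_j}\tau\Big).$$

By Lemma 5.4 and Ky Fan's inequality,

$$\sum_j\mu_j\le\operatorname{tr}(X^\top AX)+k\tau\le2r_*\lambda_k.$$

Since $k\le r_*$, the average of the $\kappa_j$ is $O(\nu r_*^{1/a}/g)$. Summing (7) over the stages with the Cauchy–Schwarz inequality proves our main result.

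**Theorem 5.6.** *Let $0<\tau\le\lambda_k$ and $\epsilon,\iota\in(0,1)$. With probability at least $1-\iota$, MCC-EIGS returns $X=[x_1,\dots,x_k]$ with orthonormal columns such that*

$$x_j^\top Ax_j\ge\lambda_j-\tau\quad(1\le j\le k),\qquad \|\Pi_1X\|_F^2\le\epsilon,$$

*where $\Pi_1$ projects onto the eigenvectors of $A$ with eigenvalue at most $\lambda_k-\tau$. In particular, if $\tau\le\lambda_k-\lambda_{k+1}$, then $k-\|U^\top X\|_F^2\le\epsilon$. On the same event, the number of operations is*

$$\begin{aligned}
\text{(I)}\quad&\tilde O\Big(k\Big[Z+\sqrt{\nu Znr_2/g}\Big]\Big)&&\le\ \tilde O\big(k[Z+\nu nr_2/g]\big),\\
\text{(II)}\quad&\tilde O\Big(k\Big[Z+Z^{1/4}(nr_1)^{3/4}/\sqrt g\Big]\Big)&&\le\ \tilde O\big(k[Z+nr_1/g^{2/3}]\big),\\
\text{(III)}\quad&\tilde O\Big(k\Big[Z+\sqrt{Z\sqrt{mn}\,r_1/g}\Big]\Big)&&\le\ \tilde O\big(k[Z+\sqrt{mn}\,r_1/g]\big).
\end{aligned}$$

The bounds on the right follow from the weighted arithmetic–geometric mean inequality. The hidden dependence on $\epsilon$ is $O(\log^2(1/\epsilon))$. Besides the input, the algorithm stores $O(n(k+\log Z))$ numbers, and $O(mk)$ more in (III).

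## 6 COMPARISON IN PASSES OVER THE DATA

We have not run experiments, so we compare proved bounds. Take a dense input with $k=1$ and $\nu=1$. Each method then costs the equivalent of $\tilde O(1+c/\sqrt g)$ passes, with $c$ as follows.

| Input | Lanczos | Accelerated variance reduction | MCC-EIGS |
|---|---|---|---|
| (I) | $1$ | $(r_2/n)^{1/4}$ | $(r_2/n)^{1/2}$ |
| (II) | $1$ | $(r_2/n)^{1/4}$ | $\min\{(r_2/n)^{1/2},(r_1/n)^{3/4}\}$ |
| (III) | $1$ | $(r_1/m)^{1/4}$ | $(r_1/m)^{1/4}(r_1/n)^{1/4}$ |

Each rank parameter in the table is at most $n$, so our coefficient is never larger. For symmetric matrices, the factor that variance reduction gains over Lanczos is squared. Nearly linear time now holds for $g\ge r_2/n$, where the earlier bound required $g\ge\sqrt{r_2/n}$.

For example, let $r_2=\sqrt n$ and $g=1/\sqrt n$. The bounds are $\tilde O(n^{9/4})$ for Lanczos, $\tilde O(n^{17/8})$ for accelerated variance reduction, and $\tilde O(n^2)$ for MCC-EIGS. Subspace iteration with $O(r_2)$ vectors avoids the gap, but it multiplies an $n\times n$ matrix by an $n\times O(\sqrt n)$ matrix. That is not known to be possible in time $n^{2+o(1)}$.

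For sparse inputs, bound (I) improves the gap-dependent term of Garber et al. (2016) whenever $nr_2<Z$. This is exactly when their term improves on Lanczos. Bound (III) improves their term whenever $mr_1<Z$.

## 7 Conclusion

We have shown that the quadratic dependence of stochastic eigensolvers on the inverse eigengap is not inherent when the rows and columns of the matrix are available. Cross-checking one sample with another reduces it to a linear dependence, and to the power $2/3$ for semidefinite matrices in terms of the trace. The resulting solver needs no warm start, eigengap or learning rate.

The result is asymptotic and assumes exact arithmetic. The constant $q$ in (5) is very large, so a practical implementation would need a sharper analysis of the recursion. We also do not prove that the new exponents are optimal.
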